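# On the Convergence of Asynchronous Contractions: A Sharp Numerical Range Test, with Application to Tomographic Reconstruction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the asynchronous iteration

$$x_s=\alpha_sx_{s-1}+(1-\alpha_s)P_{j_s}x_{\tau(s)}$$

for finitely many linear contractions and finitely many processors, with weights bounded away from 0 and 1. In a smooth, uniformly convex Banach space the iterates converge weakly whenever each operator is used infinitely often. The main result concerns norm convergence in complex Hilbert space. Let $\gamma(\theta)$ be the infimum of $\operatorname{Re}z/|z|$ over the points $z$ with $|z|\ge\theta$ in the numerical ranges of the $I-P_j$. If $\int_0^1\gamma(\theta)\,d\theta/\theta=\infty$, then every regulated iteration converges in norm. The test is sharp for each individual contraction $P$: if its integral is finite, then norm convergence fails for a regulated iteration built from one orthogonal projection and two operators unitarily equivalent to direct sums of copies of $P$ and an identity. The results are applied to the asynchronous algebraic reconstruction technique (ART) for consistent, undiscretized data.

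## INTRODUCTION

Two lines of work lead to this paper. One is the theorem of Elsner, Koltracht, and Neumann [5] on asynchronous iterations of matrices. The other is the study of products of projections in Hilbert space, where weak convergence and norm convergence require quite different hypotheses. We ask for which operators the theorem of [5] survives in infinite dimensions.

A *contraction* is a linear operator of norm at most 1. It is *paracontracting* if $\|Px\|<\|x\|$ whenever $Px\ne x$. A sequence $\{j_s\}$ in $\{1,\dots,n\}$ is *admissible* if it takes each value infinitely often. It is *regulated*, with *computational cycle* $T$, if any $T$ consecutive terms include all the values. The process of [5] is

$$x_s=b_{j_s}x_{s-1}+(1-b_{j_s})P_{j_s}x_{\tau(s)},\qquad s\ge1, \tag{1}$$

where $b_1,\dots,b_n\in(0,1)$ and $\tau(s)$ is the previous time at which the index $j_s$ occurred, or 0 if there is none. Theorem 2 of [5] says that (1) converges to a common fixed point if the sequence is regulated and the $P_j$ are paracontracting in one smooth, strictly convex norm on $\mathbb C^k$. A nonlinear version, also finite dimensional, is in [6]. In Hilbert space, Hannah and Yin [9] and Heaton and Censor [11] obtain weak convergence of other asynchronous schemes, with step sizes tied to the delays.

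More is known about sequential products. Amemiya and Ando [1] proved weak convergence for finitely many paracontractions in Hilbert space, taken in any order. Dye, Khamsi, and Reich [4] treated smooth reflexive spaces under a related hypothesis, condition (W). For orthogonal projections, norm convergence holds for periodic sequences (Halperin [8]), regulated sequences (Sakai [18]), and quasi-normal sequences (Melo, da Cruz Neto, and de Brito [15]; see also Thimm [19]). There are extensions to quasi-symmetric convex sets [3] and to countably many subspaces [7]. For general admissible sequences norm convergence can fail (Paszkiewicz [17], Kopecká and Müller [13]). These results on norm convergence for nonperiodic sequences concern projections. Here the operators are arbitrary contractions.

Our first theorem removes three hypotheses from Theorem 2 of [5]. The operators need only be contractions, the sequence need only be admissible, and the space may be any smooth, uniformly convex Banach space. The convergence is then weak.

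Norm convergence depends on the shape of the numerical range

$$W(I-P)=\{\langle (I-P)x,x\rangle:\|x\|=1\}$$

near the origin. For $0<\theta\le1$ put

$$\gamma_P(\theta)=\inf\left\{\frac{\operatorname{Re}z}{|z|}: z\in W(I-P),\ |z|\ge\theta\right\},$$

with the value 1 if there is no such $z$. Theorems 2 and 3 show that the deciding condition is

$$\int_0^1\gamma_P(\theta)\,\frac{d\theta}{\theta}=\infty. \tag{2}$$

Call an operator an *inflation* of $P$ if it is unitarily equivalent to a direct sum of copies of $P$ and an identity operator. Then (2) holds **if and only if** all regulated iterations made from finitely many inflations of $P$ and orthogonal projections converge in norm.

The function $\gamma_P$ is bounded away from zero precisely when $W(P)$ lies in a Stolz angle at 1, a condition familiar from periodic products (see Badea and Seifert [2]). Condition (2) is strictly weaker, yet some paracontractions violate it. To our knowledge the test is new even for one processor.

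Theorem 2 also permits slowly growing delays. We do not claim that the permitted growth is optimal. Nor is (2) necessary for the convergence of one particular iteration.

Section 1 describes the tomographic problem, Section 2 contains the three theorems, and Section 3 applies them to ART.

## 1. TOMOGRAPHIC RECONSTRUCTION WITHOUT PIXELS

Let the medium occupy a bounded open set $\Omega\subset\mathbb R^2$, and let the unknown attenuation be $x\in H=L^2(\Omega)$. Suppose that signals can be sent in only $n$ directions. The lines of direction $j$ are indexed by their offset $u$, and line $u$ meets $\Omega$ in a set $\Lambda_{j,u}$ of length $\ell_j(u)$. The measurements are

$$f_j(u)=(R_jx)(u)=\int_{\Lambda_{j,u}}x\,d\sigma,\qquad j=1,\dots,n.$$

Regard $R_j$ as a map into $H_j=L^2(\{\ell_j>0\},du/\ell_j)$. Then $R_j^*g$ equals $g(u)/\ell_j(u)$ on $\Lambda_{j,u}$, and $R_j^*R_j$ is the orthogonal projection that averages along each line. An ART step (see Natterer [16]) is

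$$x\mapsto x+V_j(f_j-R_jx),\qquad V_j=\omega R_j^*. \tag{3}$$

It multiplies the error by $P_j=I-V_jR_j$, which is a self-adjoint contraction for $0<\omega\le2$. If a different backprojection $V_j$ is used, $P_j$ need not be self-adjoint.

Dividing $\Omega$ into pixels gives a matrix problem of the kind treated in [5]. The compactness argument used there does not give norm convergence in $L^2(\Omega)$.

## 2. MAIN RESULTS

We use a model somewhat wider than (1). There are contractions $P_1,\dots,P_n$ and $p$ processors. Step $s\ge1$ is completed by processor $m_s$, using the operator $P_{j_s}$. Let $\tau(s)$ be the last earlier step completed by that processor, or 0 if there is none. Fix $0<a\le\frac12$ and set

$$x_s=\alpha_sx_{s-1}+(1-\alpha_s)P_{j_s}x_{\tau(s)},\qquad a\le\alpha_s\le1-a. \tag{4}$$

The process (1) is the case $p=n$, $m_s=j_s$, $\alpha_s=b_{j_s}$. The case $p=1$, $\alpha_s=\frac12$, $P_j=2Q_j-I$ gives sequential products of orthogonal projections $Q_j$.

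Clearly $\|x_s\|\le\|x_0\|$. Also $\tau(s)\to\infty$, since $\tau$ takes no value more than $p$ times. Write $D_j=I-P_j$, let $M$ be the intersection of the nullspaces of the $D_j$, and let $M^c$ be the closed span of their ranges.

**THEOREM 1.** *Let $P_1,\dots,P_n$ be contractions on a smooth, uniformly convex Banach space $X$, and let $\{j_s\}$ be admissible. Then $X=M\oplus M^c$, and the sequence (4) converges weakly to the projection of $x_0$ on $M$ along $M^c$.*

In finite dimensions strict convexity implies uniform convexity, so this contains Theorem 2 of [5]. The proof uses three lemmas.

Define $w(t,r)$, for $t\ge0$ and $r\ge1$, by $w(t,r)=0$ if $t<r$, $w(r,r)=1$, and

$$w(t,r)=\alpha_tw(t-1,r)+(1-\alpha_t)w(\tau(t),r),\qquad t>r.$$

**LEMMA 1.** *For $t\ge r$ we have $a^{p-1}\le w(t,r)\le1$. If $f_s=\alpha_sf_{s-1}+(1-\alpha_s)f_{\tau(s)}+g_s$ for all $s\ge1$, then $f_t=f_0+\sum_{r=1}^tw(t,r)g_r$.*

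*Proof.* The upper bound and the formula follow by induction. Let $\mu_t=\min_{r\le s\le t}w(s,r)$, and let $t>r$. Always $\mu_t\ge a\mu_{t-1}$, and $\mu_t=\mu_{t-1}$ if $\tau(t)\ge r$. The case $\tau(t)<r<t$ occurs at most once for each processor other than $m_r$, and never for $m_r$. ∎

In particular,

$$x_t=x_0-\sum_{s=1}^tw(t,s)(1-\alpha_s)D_{j_s}x_{\tau(s)}. \tag{5}$$

**LEMMA 2.** *The limit $\rho=\lim\|x_s\|$ exists. If $X$ is uniformly convex, then*

$$\|x_s-x_{s-1}\|\to0,\qquad \|x_s-P_{j_s}x_{\tau(s)}\|\to0. \tag{6}$$

*Proof.* Let $\rho=\limsup\|x_s\|$, let $\varepsilon>0$, and put $f_s=\rho+\varepsilon-\|x_s\|$. Then $f_s\ge\alpha_sf_{s-1}+(1-\alpha_s)f_{\tau(s)}$. Choose $r_0$ so that $f_s\ge0$ and $f_{\tau(s)}\ge0$ for $s\ge r_0$. For $t\ge r\ge r_0$, induction gives $f_t\ge w(t,r)f_r$. As $\liminf f_t=\varepsilon$, Lemma 1 yields $f_r\le a^{1-p}\varepsilon$. Hence $\|x_r\|\to\rho$.

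The vectors $x_{s-1}$ and $P_{j_s}x_{\tau(s)}$ have norms at most $\rho+o(1)$. Their convex combination $x_s$, with weights in $[a,1-a]$, has norm tending to $\rho$. By uniform convexity their difference tends to zero, which gives (6). ∎

**LEMMA 3.** *If $\varphi\in X^*$ and $\varphi P_{j_s}=\varphi$ for $r<s\le t$, then*

$$|\varphi(x_t-x_r)|\le p\,\|\varphi\|\sup_{s>r}\|x_s-x_{s-1}\|.$$

*Proof.* Consider $\max_{r\le i\le s}|\varphi(x_i-x_r)|$ as $s$ runs from $r$ to $t$. It does not increase at a step with $\tau(s)\ge r$, because $\varphi(x_s)$ is then a convex combination of values already counted. There are at most $p$ other steps, and each increases it by at most $\|\varphi\|\,\|x_s-x_{s-1}\|$. ∎

*Proof of Theorem 1.* We adapt the induction of [1], and use smoothness as in [4, 5]. If a contraction $P$ fixes $u\ne0$ and $\varphi$ is the norming functional of $u$, then $\varphi P$ also norms $u$. By smoothness, $\varphi P=\varphi$.

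Call $(m_s,j_s)$ the *type* of step $s$. We prove the following by induction on the size of a set $J$ of types: if $r_k\le t_k$, $r_k\to\infty$, and all steps in $(r_k,t_k]$ have types in $J$, then $x_{t_k}-x_{r_k}\rightharpoonup0$.

For empty $J$ this is trivial. Assume it for the proper subsets of $J$. Then it also holds for $J$ whenever some fixed type of $J$ occurs at most twice in each interval: cut the intervals at these steps and use (6).

In general, by reflexivity, it suffices to show that $u=v$ whenever $x_{r_k}\rightharpoonup u$ and $x_{t_k}\rightharpoonup v$ along a subsequence. By the last paragraph we may assume that every type $(m,j)\in J$ occurs at least twice in each interval.

Let $s_k$ be its second occurrence. Then $r_k<\tau(s_k)<s_k$, and the type occurs at most twice in each of $(r_k,\tau(s_k)]$ and $(r_k,s_k]$. Thus $x_{\tau(s_k)}$ and $x_{s_k}$ both tend weakly to $u$, and (6) gives $P_ju=u$. If $s_k'$ is the last occurrence, the same argument for $(\tau(s_k'),t_k]$ and $(s_k',t_k]$ gives $P_jv=v$.

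Suppose $u\neq v$. The norming functional $\varphi$ of $u-v$ then satisfies the hypothesis of Lemma 3 on every interval. Hence $\varphi(u-v)=0$, which is absurd. This completes the induction.

Taking all types, we see that $\{x_s\}$ is weakly Cauchy, so it has a weak limit $y$. Admissibility and (6) give $y\in M$, and (5) gives $x_0-y\in M^c$. As $x_0$ is arbitrary, $X=M+M^c$. The norming functional of a nonzero vector in $M$ annihilates $M^c$, so $M\cap M^c=\{0\}$. ∎

From now on the space is a complex Hilbert space; a real space may be complexified. Then $M^c=M^\perp$. Put

$$[x]_j=\left(\operatorname{Re}\langle D_jx,x\rangle\right)^{1/2}.$$

We have the identity

$$2[x]_j^2=\|x\|^2-\|P_jx\|^2+\|D_jx\|^2. \tag{7}$$

Thus $[\,\cdot\,]_j$ is a seminorm, with $\|D_jx\|\le\sqrt2\,[x]_j$ and $[x]_j\le\sqrt2\,\|x\|$.

Every $z\in W(D_j)$ satisfies $|1-z|\le1$, that is, $|z|^2\le2\operatorname{Re}z$. Hence $\gamma_{P_j}$ is positive, and it is clearly nondecreasing. Separating the cases $|z|<\theta$ and $|z|\ge\theta$ shows that $\gamma=\min_j\gamma_{P_j}$ satisfies

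$$|\langle D_jx,x\rangle|\le\theta\|x\|^2+\frac{[x]_j^2}{\gamma(\theta)}\qquad\text{for all }x,\ j,\text{ and }0<\theta\le1. \tag{8}$$

To measure the delays, let $T_t$ be the least integer $T$ such that, for each $j$, some step $s$ has $j_s=j$ and $t-T\le\tau(s)<s\le t$. For an admissible sequence $T_t$ is defined for all large $t$, and $1\le T_t\le t$. We call the iteration (4) *regulated* if $\{j_s\}$ is admissible and $T_t$ is bounded. For (1) this agrees with the earlier definition, and a computational cycle $T$ gives $T_t\le2T$.

**THEOREM 2.** *Let $P_1,\dots,P_n$ be contractions on a complex Hilbert space, and let $\gamma:(0,1]\to(0,1]$ be a nondecreasing function satisfying (8). If $\{j_s\}$ is admissible and*

$$\sum_t\frac{\gamma(t^{-3})}{t\,T_t}=\infty, \tag{9}$$

*then the sequence (4) converges in norm to the orthogonal projection of $x_0$ on $M$. In particular this holds for every regulated iteration if $\int_0^1\gamma(\theta)\,d\theta/\theta=\infty$.*

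For the proof, define $d_s\ge0$ and $\Delta_s$ by

$$d_s^2=\|x_{\tau(s)}\|^2-\|P_{j_s}x_{\tau(s)}\|^2+\|x_{s-1}-P_{j_s}x_{\tau(s)}\|^2,\qquad \Delta_s=\sum_{\tau(s)<r\le s}d_r.$$

**LEMMA 4.** *For any iteration (4) in Hilbert space,*

$$\sum_sd_s^2\le2a^{-p}\|x_0\|^2,\qquad \|x_s-x_{s-1}\|\le d_s,\qquad [x_{\tau(s)}]_{j_s}\le\Delta_s.$$

*Proof.* The identity $\|\alpha u+(1-\alpha)v\|^2=\alpha\|u\|^2+(1-\alpha)\|v\|^2-\alpha(1-\alpha)\|u-v\|^2$ gives

$$\|x_s\|^2=\alpha_s\|x_{s-1}\|^2+(1-\alpha_s)\|x_{\tau(s)}\|^2-g_s,\qquad g_s\ge\tfrac a2d_s^2.$$

By Lemma 1, $a^{p-1}\sum g_s\le\|x_0\|^2$, which is the first assertion. The second is immediate from (4). It implies

$$\|D_{j_s}x_{\tau(s)}\|\le\|x_{\tau(s)}-x_{s-1}\|+d_s\le\Delta_s,$$

and the third now follows from (7). ∎

*Proof of Theorem 2.* We pair all past increments with a single iterate at which the residuals are small. This device is due to Jones [12]; compare [3, 18].

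A starting vector in $M$ gives a constant sequence, so we may assume $x_0\perp M$ and $\|x_0\|=1$. We must show that $\rho=\lim\|x_t\|$ is zero. By (5),

$$\|x_t\|^2\le|\langle x_0,x_t\rangle|+\sum_{s=1}^t|\langle D_{j_s}x_{\tau(s)},x_t\rangle|. \tag{10}$$

The first term on the right tends to zero by Theorem 1.

The right side of (8) is the square of a Hilbert norm. Polarization in that norm gives, for $\|x\|,\|y\|\le1$,

$$|\langle D_jx,y\rangle|\le2\left(\sqrt\theta+\frac{[x]_j}{\sqrt{\gamma(\theta)}}\right)\left(\sqrt\theta+\frac{[y]_j}{\sqrt{\gamma(\theta)}}\right). \tag{11}$$

Let

$$d_t^*=\max_{1\le r\le t}\frac1r\sum_{t-r<s\le t}d_s.$$

The discrete maximal theorem of Hardy and Littlewood [10] states that $\{d_t^*\}$ is square summable whenever $\{d_t\}$ is. By Lemma 4 this applies here.

For each processor, an integer belongs to at most one of that processor's intervals $(\tau(s),s]$. Therefore

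$$\sum_{s=1}^t[x_{\tau(s)}]_{j_s}\le\sum_{s=1}^t\Delta_s\le p\,t\,d_t^*.$$

For each $j$, choose $s$ as in the definition of $T_t$. Then

$$[x_t]_j\le\Delta_s+\sqrt2\,\|x_t-x_{\tau(s)}\|\le3T_td_t^*.$$

By (11), for every $\theta\in(0,1]$ the sum in (10) is at most

$$6p\,t\,T_t\left(\sqrt\theta+\frac{d_t^*}{\sqrt{\gamma(\theta)}}\right)^2. \tag{12}$$

Fix $0<\delta\le1$ and take $\theta=\theta_t=\delta/(tT_t)$. Since $T_t\le t$, we have $\theta_t\ge t^{-3}$ for large $t$. Thus (9) gives $\sum\theta_t\gamma(\theta_t)=\infty$. As $\sum(d_t^*)^2<\infty$, there are infinitely many $t$ with $(d_t^*)^2\le\theta_t\gamma(\theta_t)$. For these $t$ the quantity (12) is at most $24p\delta$. Hence $\rho^2\le24p\delta$ for every $\delta$, and $\rho=0$.

If $T_t$ is bounded, the integral test and the substitution $\theta=t^{-3}$ show that (9) is equivalent to the divergence of the stated integral. ∎

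**REMARK.** For self-adjoint contractions one may take $\gamma=1$, and (9) becomes $\sum1/(tT_t)=\infty$. This allows $T_t=O(\log t)$. For one processor it includes Sakai's theorem. It also includes the result of [15] for linear subspaces, since a quasi-normal sequence has blocks of a fixed length, each containing all indices, at positions $r_k$ with $\sum1/r_k=\infty$ (see [19]).

Our third theorem shows that the integral condition cannot be weakened for any operator.

**THEOREM 3.** *For a contraction $P$ on a complex Hilbert space the following are equivalent.*

*(a) $\displaystyle\int_0^1\gamma_P(\theta)\,d\theta/\theta=\infty$.*

*(b) Every regulated iteration (4) in which each $P_j$ is an inflation of $P$ or an orthogonal projection converges in norm.*

*If (a) fails, then for any $b_1,b_2,b_3\in(0,1)$ there are inflations $P_1,P_2$ of $P$, an orthogonal projection $P_3$, a sequence with computational cycle 20, and a vector $x_0$ for which (1) does not converge in norm. The same is true for (4) with one processor and any constant weight.*

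We need two more lemmas. The first compares an asynchronous iteration with a sequential product of compressions.

**LEMMA 5.** *Let $n=3$, let $P_3=E$ be an orthogonal projection, and let $\{j_s\}$ have computational cycle 20. Consider either (1), or (4) with one processor and a constant weight. There are $c_1,c_2,c_3\in(0,1)$ and $C$, depending only on the weights, with the following property. If $x_0=y_0$ is a unit vector in the range of $E$ and*

$$y_s=y_{s-1}-c_{j_s}ED_{j_s}y_{s-1},$$

*then for each $s$ some convex combination $\bar x_s$ of the iterates $x_r$, $s-20\le r\le s$, satisfies*

$$|\langle\bar x_s,y_s\rangle-1|\le C(1-\|y_s\|^2)^{1/2}.$$

*Proof.* Let $b_m$ be the weight of processor $m$, and put $\beta_m=(1-b_m)/b_m$. Let $\zeta_m(s)$ be the last iterate produced by that processor up to time $s$, or $x_0$ if there is none. Define

$$\bar x_s=\frac{x_s+\sum_m\beta_m\zeta_m(s)}{1+\sum_m\beta_m}.$$

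The iteration can be written $(1+\beta_{m_s})x_s=x_{s-1}+\beta_{m_s}P_{j_s}x_{\tau(s)}$. Consequently

$$\bar x_s=\bar x_{s-1}-c_{j_s}D_{j_s}x_{\tau(s)},\qquad c_{j_s}=\frac{\beta_{m_s}}{1+\sum_m\beta_m}.$$

In both cases under consideration this coefficient depends only on $j_s$.

Abbreviate $j=j_s$, $x=x_{\tau(s)}$, and $y=y_{s-1}$. Then

$$\begin{aligned}
\langle\bar x_s,y_s\rangle-\langle\bar x_{s-1},y_{s-1}\rangle
&=-c_j\langle D_jx,y\rangle-c_j\langle E\bar x_s,D_jy\rangle\\
&=-c_j\langle(D_j+D_j^*)x,y\rangle-c_j\langle E\bar x_s-x,D_jy\rangle .
\end{aligned}$$

Since $D_j+D_j^*\ge0$, the modulus of this expression is at most

$$\left(2[x]_j+\sqrt2\,\|E\bar x_s-x\|\right)[y]_j. \tag{13}$$

Put $h_s=\sum_{|r-s|\le20}d_r$, the sum being over $r\ge1$. By Lemma 4, $[x]_j\le h_s$ and $\|\bar x_s-x\|\le h_s$. Choose $s'\in[s,s+20)$ with $j_{s'}=3$. As $\|(I-E)v\|=[v]_3$ for all $v$,

$$\|(I-E)x\|\le\|x-x_{\tau(s')}\|+\Delta_{s'}\le2h_s.$$

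Thus $\|E\bar x_s-x\|\le3h_s$, and (13) is at most $7h_s[y]_j$. By Lemma 4, $\sum h_s^2$ is bounded in terms of the weights.

Finally, $\|ED_jy\|^2\le2[y]_j^2$ and $Ey=y$ give

$$\|y_s\|^2\le\|y_{s-1}\|^2-2c_j(1-c_j)[y]_j^2.$$

Summing (13) and applying the Cauchy–Schwarz inequality finishes the proof. ∎

The second lemma moves a vector along an orthonormal sequence, one plane at a time. This arrangement, with the planes split by parity, is borrowed from [13, 14, 17]. The added difficulty is that every operator must act in every cycle and must have eigenvalues supplied by $W(I-P)$.

**LEMMA 6.** *Suppose that (a) fails, and let $c_1,c_2\in(0,1)$. There are a Hilbert space $L$ with orthonormal basis $\{e_k\}_{k\ge k_0}$ and operators $Z_1,Z_2$ on $L$ with the following properties.*

*(i) Each $Z_j$ is diagonal in some orthonormal basis, with eigenvalues of the form $\mu z$, where $0<\mu\le1$ and $z\in W(I-P)$.*

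*(ii) Put $A_j=I-c_jZ_j$. Let $\Phi_k=A_2A_1^8$ for odd $k$ and $\Phi_k=A_1A_2^8$ for even $k$. Then the $A_j$ are contractions, and*

$$\sum_k\bigl\|\Phi_k^{2^k}e_k-e_{k+1}\bigr\|<\infty.$$

*Proof.* Let $c=\min(c_1,c_2)$ and $\theta_k=(8\pi/63)2^{-k}$. Since $\gamma_P$ is nondecreasing and its integral is finite, the numbers $\gamma_k=\gamma_P(6\theta_k/c)$, defined for large $k$, are summable. Choose an odd $k_0$ with $\gamma_k\le\frac14$ for $k\ge k_0$. Then choose $z_k\in W(I-P)$ with $|z_k|\ge6\theta_k/c$ and $\operatorname{Re}z_k\le2\gamma_k|z_k|$. It follows that

$$|\operatorname{Im}z_k|\ge\frac{|z_k|}2\ge\frac{3\theta_k}{c},\qquad \varepsilon_k:=\frac{\operatorname{Re}z_k}{|\operatorname{Im}z_k|}\le4\gamma_k\le1,\qquad\sum_k\varepsilon_k<\infty. \tag{14}$$

Let $\sigma_k$ be the sign of $\operatorname{Im}z_k$.

On the plane $F_k=\operatorname{span}(e_k,e_{k+1})$, let $G_k$ have eigenvalue 2 on $e_k+e_{k+1}$ and eigenvalue 1 on $e_k-e_{k+1}$. Then

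$$\exp(\pm i\pi G_k)e_k=e_{k+1}. \tag{15}$$

Let $K_1$ be the direct sum of the operators $\sigma_k\theta_kG_k$ over odd $k\ge k_0$. Let $K_2$ be their direct sum over even $k>k_0$, completed by $K_2e_{k_0}=\sigma_{k_0}\theta_{k_0}e_{k_0}$. Both $|K_1|$ and $|K_2|$ lie between $\operatorname{diag}(\theta_k)$ and $4\operatorname{diag}(\theta_k)$. Define

$$B_1=K_1-\tfrac18K_2,\qquad B_2=K_2-\tfrac18K_1.$$

These operators are compact and self-adjoint, and

$$8B_1+B_2=\tfrac{63}8K_1,\qquad8B_2+B_1=\tfrac{63}8K_2. \tag{16}$$

We claim that for every eigenvalue $\lambda$ of $B_1$ or $B_2$ there is a $k$ with

$$\tfrac12\theta_k\le\sigma_k\lambda\le3\theta_k. \tag{17}$$

Let $B_1v=\lambda v$ with $v\ne0$. Suppose that $|\kappa-\lambda|>|\kappa|/2$ for every eigenvalue $\kappa$ of $K_1$. The operator $U=\operatorname{sign}(K_1-\lambda I)$ is unitary and commutes with $K_1$. Since $|K_2|\le4|K_1|$,

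$$\begin{aligned}
\tfrac12\langle|K_1|v,v\rangle&<\langle(K_1-\lambda I)v,Uv\rangle=\tfrac18\langle K_2v,Uv\rangle\\
&\le\tfrac18\langle|K_2|v,v\rangle^{1/2}\langle|K_2|Uv,Uv\rangle^{1/2}\le\tfrac12\langle|K_1|v,v\rangle,
\end{aligned}$$

a contradiction. Thus $|\kappa-\lambda|\le|\kappa|/2$ for some $\kappa$ of the form $\sigma_k\theta_k$ or $2\sigma_k\theta_k$, which gives (17). The argument for $B_2$ is the same.

Take an orthonormal eigenbasis of $B_j$. To each of its vectors $v$, with eigenvalue $\lambda$, assign one $k$ satisfying (17), and set

$$Z_jv=\mu z_kv,\qquad\mu=\frac{\lambda}{c_j\operatorname{Im}z_k}.$$

By (14) and (17), $0<\mu\le1$. This proves (i). The eigenvalues $1-c_j\mu z_k$ of $A_j$ lie in the closed unit disk, so $A_j$ is a contraction. Moreover

$$A_j=I-iB_j-N_j,\qquad N_jv=\varepsilon_k|\lambda|v,$$

and $\|N_jy\|\le\|B_jy\|$ for all $y$.

Below, $C$ denotes constants independent of $k$. In the basis $\{e_k\}$ the $B_j$ are tridiagonal, with entries $O(\theta_k)$ in column $k$. Hence

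$$\|B_jB_{j'}y\|\le C\theta_k^2\qquad\text{for unit vectors }y\in F_k. \tag{18}$$

Let $\Pi_l$ be the orthogonal projection on the span of the eigenvectors of $B_j$ to which $l$ was assigned. By (17) and (18),

$$\|B_j\Pi_ly\|\le\min\left(3\theta_l,\frac{2\|B_j^2y\|}{\theta_l}\right)\le C\theta_k2^{-|k-l|}$$

for such $y$. Therefore

$$\|N_jy\|\le C\theta_k\tilde\varepsilon_k,\qquad\tilde\varepsilon_k=\sum_l2^{-|k-l|}\varepsilon_l, \tag{19}$$

and $\sum\tilde\varepsilon_k<\infty$ by (14).

Let $k$ be odd; the even case is symmetric. Let $(q_1,\dots,q_9)=(1,\dots,1,2)$. For a unit vector $y\in F_k$ put $y^{(0)}=y$ and $y^{(r)}=y-i(B_{q_1}+\dots+B_{q_r})y$. Then

$$A_{q_r}y^{(r-1)}-y^{(r)}=-(iB_{q_r}+N_{q_r})(y^{(r-1)}-y)-N_{q_r}y.$$

By (18) and (19) this has norm at most $C\theta_k(\theta_k+\tilde\varepsilon_k)$. Let $U_k=\exp(-\frac{63}8i\sigma_k\theta_kG_k)$, a unitary operator on $F_k$. By (16), $\|y^{(9)}-U_ky\|\le C\theta_k^2$. Since the $A_j$ are contractions, we obtain

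$$\|\Phi_ky-U_ky\|\le C\theta_k(\theta_k+\tilde\varepsilon_k).$$

Apply this to $y=U_k^re_k$ for $0\le r<2^k$, and telescope. By (15) and the choice of $\theta_k$, we have $U_k^{2^k}e_k=e_{k+1}$. Hence

$$\bigl\|\Phi_k^{2^k}e_k-e_{k+1}\bigr\|\le C(\theta_k+\tilde\varepsilon_k),$$

which proves (ii). ∎

*Proof of Theorem 3.* Inequality (8) with $\gamma=\gamma_P$ holds for $P$ and for orthogonal projections, including the identity. It is preserved by direct sums and unitary equivalence. So (a) implies (b) by Theorem 2.

Suppose that (a) fails. Take $c_j$ from Lemma 5, and $L$, $Z_1$, $Z_2$ from Lemma 6. Let $H$ be the space on which $P$ acts, and fix $j\in\{1,2\}$.

For each vector $v$ in the eigenbasis of $Z_j$, with eigenvalue $\mu z$, take a separate copy of $H\oplus\mathbb C$ carrying the operator $P\oplus1$. Choose a unit vector $\xi\in H$ with $\langle(I-P)\xi,\xi\rangle=z$, and identify $v$ with $(\sqrt\mu\,\xi,\sqrt{1-\mu})$ in that copy. The direct sum of the copies thereby becomes a space $L\oplus L_j$ carrying an inflation of $P$. Extend this operator by the identity to an inflation $P_j$ on $L\oplus L_1\oplus L_2$. Let $P_3=E$ be the orthogonal projection on $L$. By construction,

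$$ED_1y=Z_1y,\qquad ED_2y=Z_2y,\qquad ED_3y=0\qquad(y\in L).$$

Fix $k_1\ge k_0$, and let $\eta$ be the sum of the series in Lemma 6 over $k\ge k_1$. The sequence $\{j_s\}$ consists of stages $k=k_1,k_1+1,\dots$. Stage $k$ is made of $2^k$ repetitions of

$$(1,1,1,1,1,1,1,1,2,3)\quad(k\text{ odd}),\qquad(2,2,2,2,2,2,2,2,1,3)\quad(k\text{ even}).$$

This sequence has computational cycle 20.

Start from $x_0=y_0=e_{k_1}$, and let $s_k$ be the number of steps before stage $k$. During that stage the vector $y_s$ of Lemma 5 is multiplied by the contraction $\Phi_k^{2^k}$. Hence $\|y_{s_k}-e_k\|\le\eta$ for all $k\ge k_1$, and Lemma 5 gives

$$|\langle\bar x_{s_k},e_k\rangle|\ge1-C\sqrt{2\eta}-\eta.$$

The constant $C$ does not depend on $k_1$, so we can choose $k_1$ to make the right side at least $\frac12$. If $x_s$ converged in norm, then so would $\bar x_s$, and the left side would tend to zero. Thus $x_s$ does not converge in norm. ∎

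**REMARK.** Let $\nu>0$, and let $P$ be diagonal with eigenvalues $1-2^{-k}(k^{-\nu}+i)$ for all sufficiently large $k$. This operator is paracontracting, and $\gamma_P(\theta)$ is of order $(\log(2/\theta))^{-\nu}$ as $\theta\to0$.

The upper estimate comes from the eigenvalues. For the lower one, (8) holds with $\gamma(\theta)$ a small multiple of $(\log(2/\theta))^{-\nu}$ on each eigenvector, and hence on the whole space. In turn (8) implies $\gamma_P(2\theta)\ge\gamma(\theta)/2$.

None of these operators satisfies the Stolz condition, and statement (b) holds exactly when $\nu\le1$. In particular, the conclusion of Theorem 2 of [5] can fail in norm for paracontractions on Hilbert space.

## 3. PARALLEL IMPLEMENTATION OF ART IN HILBERT SPACE

Each processor repeatedly applies a step (3) to its local image, averages the result with the shared image, and stores the average in both places. The shared images then satisfy

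$$x_s=\alpha_sx_{s-1}+(1-\alpha_s)\left(x_{\tau(s)}+V_{j_s}\bigl(f_{j_s}-R_{j_s}x_{\tau(s)}\bigr)\right), \tag{20}$$

with $\alpha_s$ and $\tau(s)$ as in (4).

**THEOREM 4.** *Let $R_j:H\to H_j$ and $V_j:H_j\to H$, $j=1,\dots,n$, be bounded operators between Hilbert spaces. Assume that $P_j=I-V_jR_j$ is a contraction and that $V_j$ is injective on the range of $R_j$. Suppose that the equations $R_jx=f_j$ have a common solution, and let $\hat x$ be the one of least norm. Let $x_M$ be the orthogonal projection of $x_0$ on the common nullspace of the $R_j$.*

*If $\{j_s\}$ is admissible, then (20) converges weakly to $\hat x+x_M$. It converges in norm if, in addition, (9) holds with $\gamma=\min_j\gamma_{P_j}$. For $R_j\ne0$ and $V_j=\omega_jR_j^*$ with $0<\omega_j\le2/\|R_j\|^2$, the assumptions on the operators are automatic, and $\sum_t1/(tT_t)=\infty$ suffices for norm convergence.*

*Proof.* Since $f_j=R_j\hat x$, the errors $x_s-\hat x$ satisfy (4). By the injectivity assumption, $M$ is the common nullspace of the $R_j$. The least norm solution is orthogonal to $M$, so the projection of $x_0-\hat x$ on $M$ is $x_M$. Now apply Theorems 1 and 2.

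In the last case $P_j$ is a self-adjoint contraction, so $\gamma_{P_j}=1$, and $R_j^*$ is injective on the range of $R_j$. ∎

For the model of Section 1 with consistent data, assign one processor to each direction and start from $x_0=0$. The images then converge in $L^2(\Omega)$ to the least norm reconstruction, for every $0<\omega\le2$, provided every processor reports infinitely often and $T_t=O(\log t)$. No assumption on the angles between the nullspaces is needed.

## REFERENCES

1. I. Amemiya and T. Ando, Convergence of random products of contractions in Hilbert space, *Acta Sci. Math. (Szeged)* 26:239–244 (1965).
2. C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, *J. Approx. Theory* 205:133–148 (2016).
3. P. A. Borodin and E. Kopecká, Convergence of remote projections onto convex sets, *Pure Appl. Funct. Anal.* 8:1603–1620 (2023).
4. J. Dye, M. A. Khamsi, and S. Reich, Random products of contractions in Banach spaces, *Trans. Amer. Math. Soc.* 325:87–99 (1991).
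5. L. Elsner, I. Koltracht, and M. Neumann, On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data, *Linear Algebra Appl.* 130:65–82 (1990).
6. L. Elsner, I. Koltracht, and M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, *Numer. Math.* 62:305–319 (1992).
7. R. Eskandari and M. S. Moslehian, Convergence of random products of countably infinitely many projections, *J. Approx. Theory* 317:106286 (2026).
8. I. Halperin, The product of projection operators, *Acta Sci. Math. (Szeged)* 23:96–99 (1962).
9. R. Hannah and W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, arXiv:1609.04746.
10. G. H. Hardy and J. E. Littlewood, A maximal theorem with function-theoretic applications, *Acta Math.* 54:81–116 (1930).
11. H. Heaton and Y. Censor, Asynchronous sequential inertial iterations for common fixed points problems with an application to linear systems, arXiv:1808.04723.
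12. L. K. Jones, On a conjecture of Huber concerning the convergence of projection pursuit regression, *Ann. Statist.* 15:880–882 (1987).
13. E. Kopecká and V. Müller, A product of three projections, *Studia Math.* 223:175–186 (2014).
14. E. Kopecká and A. Paszkiewicz, Strange products of projections, *Israel J. Math.* 219:271–286 (2017).
15. Í. D. L. Melo, J. X. da Cruz Neto, and J. M. M. de Brito, Strong convergence of alternating projections, *J. Optim. Theory Appl.* 194:306–324 (2022).
16. F. Natterer, *The Mathematics of Computerized Tomography*, Wiley, New York, 1986.
17. A. Paszkiewicz, The Amemiya–Ando conjecture falls, arXiv:1203.3354.
18. M. Sakai, Strong convergence of infinite products of orthogonal projections in Hilbert space, *Appl. Anal.* 59:109–120 (1995).
19. D. K. Thimm, Most iterations of projections converge, *J. Optim. Theory Appl.* 203:285–304 (2024).
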